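# Noise-Adaptive Layerwise Learning Rates: A Short Convergence Proof for LANTON

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as Muon move each layer of a neural network along the output of a linear minimization oracle (LMO) for a norm suited to that layer. LANTON (Hao et al., 2025) also gives each layer its own learning rate, computed from a running estimate of its gradient noise. With high probability, it attains the rate $\tilde O(1/\sqrt T+\sqrt{\sum_\ell\bar\sigma_\ell}/T^{1/4})$. The existing proof first shows that the noise estimate concentrates, and then invokes a concentration theorem for vector-valued martingales.

In this paper, we give a short, self-contained proof that needs neither step. The learning rates are bounded deterministically, and the momentum noise is controlled by a one-step induction on an exponential moment. The resulting bound has smaller constants and no $\log T$ factor. It requires no lower bound on the noise, and it also covers the noise estimator used in practice.

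## 1 Introduction

Geometry-aware optimizers have become a standard tool for training large neural networks. Muon (Jordan et al., 2024) orthogonalizes the momentum of each weight matrix. Scion (Pethick et al., 2025) and Gluon (Riabinin et al., 2025) extend this update to general layerwise norms through LMOs. On top of these methods, Hao et al. (2025) proposed LANTON, which tracks the gradient noise of each layer and slows down the noisier ones. Their main result, Theorem 5.3, bounds the average gradient norm with high probability.

The proof of that theorem has two probabilistic parts. The first bounds the noise tracker on both sides in order to control the learning rates. It uses the Azuma–Hoeffding inequality, a burn-in time, an almost sure lower bound on the noise, and an averaging parameter close to one. The second bounds the momentum noise at every iteration by a Hilbert-space martingale inequality (Liu et al., 2023, Lemma 2.4). Union bounds then join the pieces. It is natural to ask how much of this the theorem needs.

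In this paper, we show that the first part can be removed and the second replaced by a few lines. Our contributions are the following.

- We bound the learning rates on every sample path. Each is set by a ratio whose denominator is at most one, so an upper bound on the tracker suffices, and the triangle inequality provides it.
- We prove the convergence theorem with one application of Markov's inequality and no union bound. The only other probabilistic tool is the scalar Hoeffding lemma, whose two-line proof we include.
- We obtain a bound that is, term by term, at least as strong as the explicit bound of Hao et al., under weaker assumptions. We also correct one symbol in their printed stepsize to the value their proof uses, and show that this correction is necessary.

## 2 Related Work

The analysis of normalized momentum methods goes back to Cutkosky & Mehta (2020). They combine a descent inequality with a splitting of the momentum error into drift and noise. Cutkosky & Mehta (2021) extend this scheme to smooth norms and to high probability. It also underlies the analyses of Muon and related LMO methods (Kovalev, 2025; Pethick et al., 2025; Riabinin et al., 2025). Like Hao et al. (2025), we follow it, and the deterministic estimates of Appendix C are adapted from it.

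A second line of work allows the update to be perturbed or rescaled. Shulgin et al. (2025) treat inexact LMOs, and Zhang & Yu (2026) analyze a variant of Muon through uniform bounds on its scaling factors. Controlling an adaptive stepsize through its damping constant is a familiar device for Adam-type methods (Zaheer et al., 2018). Lemma 5.4 applies this device to LANTON.

A third line of work obtains high-probability bounds without a union bound over time. Nemirovski et al. (2009) average exponential moments by convexity. Harvey et al. (2019, Theorem 4.1) propagate a moment generating function through a contracting recursion. Our Lemma 5.5 uses their method and is, up to constants, a special case of their theorem; we prove it directly. More recently, Aolaritei et al. (2026) use exponential supermartingales to control the momentum error in stopping rules for Muon.

The individual tools are thus known. Our contribution is to show that they yield the LANTON theorem with no concentration analysis of the tracker. We know of no earlier proof of that theorem other than the original one.

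## 3 Preliminaries

We minimize a differentiable function $f(X)=\mathbb E_\xi[F(X;\xi)]$ over $X=[X^1,\dots,X^p]$, where $X^\ell\in\mathbb R^{m_\ell\times n_\ell}$. We assume $f^*:=\inf f>-\infty$.

**Notations.** We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|_F$ for the Frobenius norm. Layer $\ell$ carries an arbitrary norm $\|\cdot\|_{(\ell)}$ with dual $\|\cdot\|_{(\ell)*}$. On the whole parameter space we use

$$
\|X\|=\max_\ell\|X^\ell\|_{(\ell)},\qquad \|G\|_*=\sum_{\ell}\|G^\ell\|_{(\ell)*},
$$

so that $\langle G,X\rangle\le\|G\|_*\|X\|$.

**Linear Minimization Oracle (LMO).** In layer $\ell$, $\mathrm{LMO}(B)$ is a measurably chosen minimizer $O$ of $\langle B,\cdot\rangle$ over the unit ball. Thus $\|O\|_{(\ell)}\le1$ and $\langle B,O\rangle=-\|B\|_{(\ell)*}$.

**Equivalence of Norms.** As in Hao et al. (2025), we fix constants $0<C_1\le C_2$ with $C_2\ge1$ such that, for all $\ell$ and $A$,

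$$
C_1\|A\|_{(\ell)*}\le\|A\|_F\le C_2\|A\|_{(\ell)*}. \tag{1}
$$

## 4 The LANTON Method

The layers are partitioned into groups, and $\mathcal G_\ell$ denotes the group containing $\ell$. All samples $\xi_t,\tilde\xi_t$ are independent.

**Algorithm 1: LANTON (Hao et al., 2025).** The inputs are $X_1$, a damping constant $\alpha>0$, parameters $\beta_1,\beta_2\in[0,1)$, and a schedule $\eta_t\in[\eta_{\min},\eta_{\max}]$. Initialize $B_0=G_0=\nabla F(X_1;\xi_1)$ and $H_0^\ell=0$. For $t=1,\dots,T$, perform each step for all layers $\ell$:

1. Set $G_t=\nabla F(X_t;\xi_t)$ and $B_t=\beta_1B_{t-1}+(1-\beta_1)G_t$.
2. Set $\tilde G_t=G_{t-1}$ (Option I) or $\tilde G_t=\nabla F(X_t;\tilde\xi_t)$ (Option II).
3. Set $H_t^\ell=\beta_2H_{t-1}^\ell+(1-\beta_2)\|G_t^\ell-\tilde G_t^\ell\|_{(\ell)*}^2$.
4. Set $\alpha_t^\ell=\alpha/\sqrt{\alpha^2+H_t^\ell}$ and $\alpha_t^m=\max_{j\in\mathcal G_\ell}\alpha_t^j$.
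5. Set $\eta_t^\ell=\eta_t\sqrt{\alpha_t^\ell/\alpha_t^m}$ and $X_{t+1}^\ell=X_t^\ell+\eta_t^\ell\,\mathrm{LMO}(B_t^\ell)$.

Hao et al. analyze Option II and use Option I in their main experiments. We treat both.

## 5 Analysis

This section states the convergence guarantee and compares it with the original one. We make two assumptions.

**Assumption 5.1.** For all $\ell$, $X$ and $Y$, we have $\|\nabla_\ell f(X)-\nabla_\ell f(Y)\|_{(\ell)*}\le L_\ell\|X^\ell-Y^\ell\|_{(\ell)}$.

**Assumption 5.2.** For all $X$, (i) $\mathbb E_\xi[\nabla F(X;\xi)]=\nabla f(X)$, and (ii) almost surely $\|\nabla_\ell F(X;\xi)-\nabla_\ell f(X)\|_{(\ell)*}\le\bar\sigma_\ell$ for all $\ell$.

These are the assumptions of Hao et al., without their lower bound $\underline\sigma_\ell$ on the noise. Write

$$
\Delta_1=f(X_1)-f^*,\qquad L=\sum_\ell L_\ell,\qquad \sigma=\sum_\ell\bar\sigma_\ell,\qquad \bar\sigma_{\max}=\max_\ell\bar\sigma_\ell .
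$$

We take $\Delta_1L>0$, since both their bound and ours divide by it. We use Assumption 5.1 only through its consequence

$$
\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|. \tag{2}
$$

**Theorem 5.3.** *Under Assumptions 5.1 and 5.2, run Algorithm 1 with any $\alpha>0$, $\beta_2\in[0,1)$ and $\kappa_\eta\ge1$, and with*

$$
1-\beta_1=\min\left\{\frac{\sqrt{\Delta_1L}}{\sigma\sqrt T},1\right\},\qquad
\eta_{\max}=\sqrt{\frac{\Delta_1(1-\beta_1)}{LT}},\qquad
\eta_{\min}=\frac{\eta_{\max}}{\kappa_\eta},
$$

*where $\beta_1=0$ if $\sigma=0$. Let $h=2\bar\sigma_{\max}$ for Option II and $h=2\bar\sigma_{\max}+L\eta_{\max}$ for Option I, and set $K=\kappa_\eta(1+h^2/\alpha^2)^{1/4}$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\begin{aligned}
\frac1T\sum_{t=1}^T\sum_{\ell=1}^p\|\nabla_\ell f(X_t)\|_{(\ell)*}
\le K\Bigg[&\frac{2\sigma^2}{\sqrt{\Delta_1LT}}+3\sqrt{\frac{\Delta_1L}{T}}\\
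&+\left(3+\frac{2C_2}{C_1}\sqrt{1+2\log\frac1\delta}\right)\frac{\sqrt\sigma\,(\Delta_1L)^{1/4}}{T^{1/4}}\Bigg].
\end{aligned}
\tag{3}
$$

**Comparison with the Original Bound.** Hao et al. state that the left side of (3) is

$$
\lesssim\ \frac{\sqrt{C_2}\,\sigma^2}{\sqrt{\Delta_1LT}}+\frac{C_2^{3/2}}{C_1}\sqrt{\log\frac T\delta}\left(\sqrt{\frac{\Delta_1L}{T}}+\frac{\sqrt\sigma\,(\Delta_1L)^{1/4}}{T^{1/4}}\right).
$$

For $T/\delta\ge2$, this follows from (3) with constant $8K$.

Their hidden constant is made explicit at the end of their Appendix C. The bound there has the same three terms as (3), with prefactor

$$
\kappa_\eta\max\left\{\left(1+\frac{4\bar\sigma_{\max}^2}{\alpha^2}\right)^{1/4},\ \sqrt{2C_2\kappa_\sigma}\right\},\qquad \kappa_\sigma=\max_\ell\frac{\bar\sigma_\ell}{\underline\sigma_\ell}\quad(0/0:=1).
$$

This prefactor is at least our $K$ for Option II. At confidence $1-\delta$, their three coefficients are $2$, $8+\Lambda$ and $6+\Lambda$, where $\Lambda=8(C_2/C_1)\sqrt{\log(4T/\delta)}$. Hence (3) implies their explicit bound for every $T$, $\delta$ and $\alpha$.

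**The Stepsize.** The printed statement of Hao et al. has $\eta_{\max}=\sqrt{\Delta_1\alpha/(LT)}$. Their proof uses $1-\beta_1$ in place of this $\alpha$ when it derives the term $\sqrt{\Delta_1LT/(1-\beta_1)}$, and we have stated the theorem accordingly. Appendix D shows that the claimed rate can fail if the same $\alpha$ serves in the stepsize and as the damping constant, whether it is held fixed or set to $1-\beta_1$.

### 5.1 Proof Outline

The proof rests on two lemmas; Appendices A–C contain the complete argument. We abbreviate

$$
\beta=\beta_1,\qquad a=1-\beta_1,\qquad \eta=\eta_{\max},\qquad g_t=\nabla f(X_t),\qquad \epsilon_t=G_t-g_t .
$$

The first lemma is all we need to know about the noise tracker.

**Lemma 5.4.** *Almost surely, $\eta/K\le\eta_t^\ell\le\eta$ for all $t$ and $\ell$.*

The second lemma concerns the moving average of the noise, defined by $N_0=0$ and $N_t=\beta N_{t-1}+a\epsilon_t$. The theorem involves only a sum over iterations and layers, so we bound that sum directly.

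**Lemma 5.5.** *With probability at least $1-\delta$,*

$$
\frac1T\sum_{t=1}^T\|N_t\|_*\le\frac{C_2}{C_1}\,\sigma\sqrt a\,\sqrt{1+2\log\frac1\delta}.
$$

**Proof sketch of Theorem 5.3.** By Lemma 5.4, step $t$ decreases $f$ by $(\eta/K)\|g_t\|_*$, up to an error of $2\eta\|B_t-g_t\|_*+L\eta^2/2$. By smoothness, $B_t-g_t$ differs from $N_t$ by at most $\beta^t\sigma+\beta L\eta/a$. Both facts hold pathwise. Summing over $t$ and applying Lemma 5.5 gives (3).

## 6 Conclusion

We have derived the convergence theorem for LANTON from a deterministic bound on its learning rates and a one-step induction on the momentum noise. The proof removes the lower bound on the noise, the restriction on $\beta_2$ and the $\log T$ factor, and it covers both noise estimators. Two limitations of the original result remain. The ratio $C_2/C_1$ can grow with the dimension. Also, the argument applies to any learning rates in $[\eta/K,\eta]$, so the bound does not explain the empirical gain from adapting them to the noise.

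## References

L. Aolaritei, B. Dupuis, M. Haddouche, and P. Rebeschini. Trajectory-adaptive stopping rules for Muon and its variants. arXiv:2612.39558, 2026.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. In *ICML*, 2020.

A. Cutkosky and H. Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. In *NeurIPS*, 2021.

J. Hao, X. Gong, J. Xu, Z. Wang, and M. Liu. Noise-adaptive layerwise learning rates: Accelerating geometry-aware optimization for deep neural network training. arXiv:2510.14009, 2025.

N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *COLT*, 2019. arXiv:1812.05217.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

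D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv preprint, 2025.

Z. Liu, S. Jagabathula, and Z. Zhou. Near-optimal non-convex stochastic optimization under generalized smoothness. arXiv preprint, 2023.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

T. Pethick, W. Xie, K. Antonakopoulos, Z. Zhu, A. Silveti-Falls, and V. Cevher. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.

A. Riabinin, E. Shulgin, K. Gruntkowska, and P. Richtárik. Gluon: Making Muon & Scion great again! arXiv preprint, 2025.

E. Shulgin, S. AlRashed, F. Orabona, and P. Richtárik. Beyond the ideal: Analyzing the inexact Muon update. arXiv:2510.19933, 2025.

M. Zaheer, S. Reddi, D. Sachan, S. Kale, and S. Kumar. Adaptive methods for nonconvex optimization. In *NeurIPS*, 2018.

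W. Zhang and R. Yu. DGA-Muon: Decoupled geometry-aligned adaptive scaling for Muon. arXiv:2610.06578, 2026.

## A Technical Lemma

**Lemma A.1** (Hoeffding, 1963). *If $\mathbb EY=0$ and $|Y|\le c$, then $\mathbb Ee^Y\le e^{c^2/2}$.*

*Proof.* We may assume $c>0$. Convexity on $[-c,c]$ gives $e^Y\le\cosh c+(Y/c)\sinh c$. Hence $\mathbb Ee^Y\le\cosh c\le e^{c^2/2}$, where the last step compares power series. ∎

## B Proofs of Section 5.1

*Proof of Lemma 5.4.* Since $\alpha_t^\ell\le\alpha_t^m$, we have $\eta_t^\ell\le\eta$, and so $\|X_{t+1}-X_t\|\le\eta$. The triangle inequality, together with (2) for Option I, gives $\|G_t^\ell-\tilde G_t^\ell\|_{(\ell)*}\le h$. The moving average $H_t^\ell$ is therefore at most $h^2$. Since $\alpha_t^m\le1$,

$$
\eta_t^\ell\ge\eta_{\min}\sqrt{\alpha_t^\ell}\ge\frac{\eta}{\kappa_\eta}\left(1+\frac{h^2}{\alpha^2}\right)^{-1/4}=\frac\eta K.\qquad\blacksquare
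$$

*Proof of Lemma 5.5.* Layers with $\bar\sigma_\ell=0$ have $N_t^\ell=0$ and can be discarded. If none remain, there is nothing to prove. Fix a remaining layer and set

$$
u_t=\frac{\epsilon_t^\ell}{C_2\bar\sigma_\ell},\qquad z_t=z_t^\ell=\frac{N_t^\ell}{C_2\bar\sigma_\ell\sqrt a},\qquad \varphi(x)=e^{x^2/2}.
$$

Let $\mathbb E_{t-1}$ denote expectation given the samples of the first $t-1$ iterations. By Assumption 5.2 and (1), $\mathbb E_{t-1}u_t=0$ and $\|u_t\|_F\le1$. Since $z_t=\beta z_{t-1}+\sqrt a\,u_t$,

$$
\tfrac12\|z_t\|_F^2\le\tfrac12\beta^2\|z_{t-1}\|_F^2+\beta\sqrt a\,\langle z_{t-1},u_t\rangle+\tfrac a2 .
$$

Apply Lemma A.1 conditionally to the middle term, with $c=\beta\sqrt a\,\|z_{t-1}\|_F$. This gives

$$
\mathbb E_{t-1}\varphi(\|z_t\|_F)\le\exp\left(\frac{\beta^2(1+a)}2\|z_{t-1}\|_F^2+\frac a2\right)\le\beta\,\varphi(\|z_{t-1}\|_F)+a\sqrt e .
$$

The last step uses $\beta(1+a)=1-a^2\le1$ and the convexity of the exponential, with weights $\beta+a=1$. As $z_0=0$, induction yields $\mathbb E\varphi(\|z_t\|_F)\le\sqrt e$ for all $t$.

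Now form the convex combination

$$
Z=\sum_{t=1}^T\sum_\ell\frac{\bar\sigma_\ell}{\sigma T}\|z_t^\ell\|_F .
$$

Since $\varphi$ is convex, $\mathbb E\varphi(Z)\le\sqrt e$. By Markov's inequality, with probability at least $1-\delta$ we have $\varphi(Z)\le\sqrt e/\delta$, that is, $Z\le\sqrt{1+2\log(1/\delta)}$. Finally, (1) gives $\frac1T\sum_t\|N_t\|_*\le(C_2/C_1)\sigma\sqrt a\,Z$. ∎

## C Proof of Theorem 5.3

We start with the descent inequality of Cutkosky & Mehta (2020; 2021), adjusted for unequal learning rates.

**Lemma C.1.** *Almost surely, for all $t$,*

$$
f(X_{t+1})\le f(X_t)-\frac\eta K\|g_t\|_*+2\eta\|B_t-g_t\|_*+\frac{L\eta^2}2 .
$$

*Proof.* Let $D=X_{t+1}-X_t$. By Lemma 5.4 and the definition of the LMO, $\|D\|\le\eta$ and $\langle B_t,D\rangle\le-(\eta/K)\|B_t\|_*$. Integrating (2) along the segment from $X_t$ to $X_{t+1}$ gives

$$
f(X_{t+1})-f(X_t)\le\langle g_t,D\rangle+\frac{L\eta^2}2\le-\frac\eta K\|B_t\|_*+\eta\|B_t-g_t\|_*+\frac{L\eta^2}2 .
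$$

Now use $\|B_t\|_*\ge\|g_t\|_*-\|B_t-g_t\|_*$ and $K\ge1$. ∎

*Proof of Theorem 5.3.* Put $g_0=g_1$ and $R_t=B_t-g_t-N_t$. Then $R_0=\epsilon_1$. Subtracting the recursions for $B_t$ and $N_t$ cancels the noise:

$$
R_t=\beta\,(R_{t-1}+g_{t-1}-g_t).
$$

By (2), $\|g_{t-1}-g_t\|_*\le L\eta$. Hence $\|R_t\|_*\le\beta^t\sigma+\beta L\eta/a$ by induction.

Sum Lemma C.1 over $t$ and insert $\|B_t-g_t\|_*\le\|R_t\|_*+\|N_t\|_*$. Since $\sum_{t\ge1}\beta^t=\beta/a$ and $\frac12+\frac{2\beta}a\le\frac2a$, we obtain

$$
\frac1T\sum_{t=1}^T\|g_t\|_*\le K\left[\frac{\Delta_1}{\eta T}+\frac{2L\eta}a+\frac{2\beta\sigma}{aT}+\frac2T\sum_{t=1}^T\|N_t\|_*\right]. \tag{4}
$$

Let $\rho=\sqrt{\Delta_1L/T}$, so that $a=\min\{\rho/\sigma,1\}$ and $\eta=\rho\sqrt a/L$. In either case of the minimum,

$$
\frac{\Delta_1}{\eta T}=\frac{L\eta}a=\frac\rho{\sqrt a}\le\rho+\sqrt{\sigma\rho},\qquad
\frac{\beta\sigma}{aT}\le\frac{\sigma^2}{\rho T},\qquad
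\sigma\sqrt a\le\sqrt{\sigma\rho}.
$$

Substituting these estimates and Lemma 5.5 into (4) gives (3). ∎

## D The Role of $\alpha$

This appendix is not part of the proof. It shows why the symbol $\alpha$ in the printed stepsize $\sqrt{\Delta_1\alpha/(LT)}$ must be distinguished from the damping constant. Both examples use Option II and scalar layers. They satisfy the assumptions of Hao et al. with $C_1=C_2=\kappa_\sigma=\kappa_\eta=1$. We fix $\delta=1/2$, take the admissible value $\beta_2=1-1/(32\log 8T)$, and let $T\to\infty$.

### D.1 A Fixed $\alpha$ in Both Places

Take $\alpha=1$, $p=1$, $f(x)=x^2/2$ and $X_1=1$, and let the $\epsilon_t$ be independent uniform signs. Then $a=(2T)^{-1/2}$, and every learning rate equals the printed stepsize, which is $a$. We show that the average gradient norm is $\Omega(T^{-1/6})$ with probability tending to one. This contradicts the rate $\tilde O(T^{-1/4})$.

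Let $k=\lceil2a^{-2/3}\rceil$ and $r=k^{-1/2}$, so that $ka>2r$. Since $ka\to0$, we have $\beta^{-2k}\to1$, and we may assume $\beta^{-2k}\le2$. Consider a block of times $s+1,\dots,s+2k$, where $s$ is a positive multiple of $2k$. Let $\omega$ be the sign of $B_s$, with $\omega=1$ if $B_s=0$. Then

$$
\omega\beta^{-j}B_{s+j}=|B_s|+aS_j+a\omega\sum_{i=1}^j\beta^{-i}X_{s+i},\qquad S_j:=\omega\sum_{i=1}^j\beta^{-i}\epsilon_{s+i}. \tag{5}
$$

Call the block *marked* if $S_j>4\sqrt k$ for all $k\le j\le2k$. By the central limit theorem, $\mathbb P(S_k>8\sqrt k)$ tends to a positive constant. Independently of $S_k$, Kolmogorov's maximal inequality gives $\max_{k\le j\le 2k}|S_j-S_k|<4\sqrt k$ with probability at least $3/4$. By symmetry, the probability of being marked does not depend on the past. The law of large numbers therefore shows that a fixed positive fraction of the blocks is marked, with probability tending to one.

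Suppose $|X_t|\le r$ throughout a marked block. Then the sum involving $X$ in (5) has absolute value at most $4kr=4\sqrt k$, so $\omega B_{s+j}>0$ for $k\le j\le2k$. This forces $|X_{s+2k}-X_{s+k}|=ka>2r$, a contradiction.

Thus $|X_t|>r$ at some time in each marked block. Steps have length at most $a$, so $|X_t|\ge r/2$ for at least $r/(2a)$ times in that block. The block average of $|f'(X_t)|$ is then at least $1/(8ak^2)=\Omega(T^{-1/6})$, which proves the claim.

### D.2 The Value $\alpha=1-\beta_1$ in Both Places

Take two layers in one group, $f(x,y)=(x^2+y^2)/2$ and $X_1=(1,0)$. Let the noise be a uniform sign in $x$ and zero in $y$. Then $\alpha=a=T^{-1/2}$, $\eta=\frac12T^{-3/4}$ and $\alpha_t^m=1$.

The tracker $H_t^1$ is a weighted sum of independent variables, each uniform on $\{0,4\}$. The squared weights sum to at most $1-\beta_2$. The mean $2(1-\beta_2^t)$ is at least $3/2$ for $t\ge n$, where $n=O(\log T)$. For such $t$, Hoeffding's inequality gives

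$$
\mathbb P(H_t^1<1)\le\exp\left(-\frac1{32(1-\beta_2)}\right)=\frac1{8T}.
$$

So with probability at least $7/8$, we have $\eta_t^1\le\eta\sqrt\alpha=1/(2T)$ for all $n\le t\le T$. The first coordinate then travels at most $n\eta+\frac12=\frac12+o(1)$, and the gradient norm stays above $1/3$ for the whole run.

The conclusion is unchanged if $y$ has noise $\pm1/T$, since then $\sigma=1+o(1)$ and $\alpha_t^m=1-o(1)$. This example also shows that some dependence on $\bar\sigma_{\max}/\alpha$, present in both $K$ and the original prefactor, is unavoidable.
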